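\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Gi}{\mathscr{G}}
\newcommand{\Wh}{\mathscr{W}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Qi}{\mathscr{Q}}
\newcommand{\No}{\mathcal{N}}

\title[Jump diffusions and white noise: a short proof]
{A short proof of the asymptotic equivalence between inhomogeneous
jump diffusions and white noise}
\author{Claude}
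\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Mariucci's theorem that high frequency observations of
a jump diffusion with unknown H\"older drift are asymptotically equivalent to
Gaussian white noise. One Markov kernel handles both integer and continuous jump
sizes: it deletes the large increments, closes the gaps and stretches time back
to its original length. The hypotheses are unchanged. The rate originally stated
lacks a square root in one term; we prove the corrected rate and show that the
correction is necessary. We also treat the two versions of the theorem for
general classes of drifts.
\end{abstract}

\maketitle

\section*{Introduction}

Let $X$ be the jump diffusion
\begin{equation}\label{X}
 X_t=\eta+\int_0^tf(s)ds+\int_0^t\sigma_n(s)dW_s+\sum_{j=1}^{N_t}Y_j,
 \qquad t\in[0,T_n],
\end{equation}
built from the following ingredients:
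\begin{itemize}
 \item a standard Brownian motion $W$, a Poisson process $N$ of intensity
 $\lambda(\cdot)$, i.i.d.\ jump sizes $Y_j$ of law $G$, and an initial value
 $\eta$ whose law does not involve $f$, all independent;
 \item a known coefficient $\sigma_n=\varepsilon_n\sigma$, where either
 $T_n\equiv T$ and $\varepsilon_n\to0$, or $T_n\to\infty$ and
 $\varepsilon_n\equiv1$;
 \item a drift $f\in\F$, which is the parameter, and a pair $(\lambda,G)$ taken
 from given classes $\Lambda$ and $\Gi$.
\end{itemize}
Fix a grid $0=t_0<\dots<t_n=T_n$ whose mesh $\Delta_n$ tends to $0$. We compare
three experiments indexed by $f\in\F$. In $\mo_n$ one observes the whole path of
$X$, in $\Qi_n$ the vector $(X_{t_i})_{i=0}^n$, and in $\Wh_n$ the path of
\begin{equation}\label{eq:wn}
 y_t=\int_0^tf(s)ds+\int_0^t\sigma_n(s)dW_s,\qquad t\in[0,T_n].
\end{equation}
The question is whether sampling and jumps together destroy information about
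$f$, as measured by the Le Cam distance $\Delta$.

Non-parametric results of this kind begin with Brown and Low \cite{BL} for
regression and Nussbaum \cite{N96} for density estimation. Rei\ss\ \cite{R08}
recast the regression case in terms of isometries. For the model \eqref{X},
asymptotic equivalence is due to Mariucci \cite{M}; see also
\cite[Example 4.7]{Msurvey}. We know of no other proof. Hers first replaces the
Poisson counts by Bernoulli variables. It then applies one of two kernels,
according to the nature of $G$, and estimates the resulting mixtures coordinate
by coordinate. Finally it passes through a chain of Gaussian experiments, as in
\cite{BL}. Jumps have also been filtered out for the purpose of constructing
particular estimators, for instance in \cite{Mancini,GLM}.

Our proof goes from $\Qi_n$ to $\Wh_n$ in one step. With high probability, a
threshold finds exactly the cells of the grid that contain a jump. We discard
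them, push the other cells together and dilate the result so that it covers
$[0,T_n]$ again. If $k$ cells are discarded, no point moves by more than
$k\Delta_n$. Since $k$ has bounded mean, this perturbs a H\"older drift by the
same order as sampling does. Apart from elementary inequalities, the argument
needs only the formula for the distance between two shifts of Wiener measure.

Here is the main theorem, under the hypotheses of \cite[Theorem 0.1]{M}. All
references to statements in \cite{M} are to its arXiv version.

\begin{theorem}\label{teo}
Let $\alpha\in(0,1]$ and assume that $|f|\le B$ and
$|f(s)-f(t)|\le M|s-t|^\alpha$ for all $f\in\F$. Let $\sigma$ be Lipschitz with
$0<m_\sigma\le\sigma\le M_\sigma<\infty$. Assume that
$\|\lambda\|_{L_1([0,T_n])}$ and $\|\lambda\|_{L_2([0,T_n])}$ are bounded
uniformly in $n$ and $\lambda\in\Lambda$ (for a fixed horizon, the second bound
implies the first). Put
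$$r_n=\sqrt{T_n}\,\Delta_n^{\alpha}\,\varepsilon_n^{-1}.$$
Then $\Delta(\mo_n,\Qi_n)=\Delta(\Qi_n,\Wh_n)$ and, uniformly over
$\Lambda\times\Gi$, this distance is
\begin{enumerate}
 \item $O(r_n)$ if the laws in $\Gi$ are carried by $\Z$;
 \item $O(r_n+\Delta_n^{1/4})$ if they have Lebesgue densities with a common
 bound on a fixed neighbourhood of $0$.
\end{enumerate}
In both cases the three experiments are asymptotically equivalent when
$r_n\to0$.
\end{theorem}

The bounds stated in \cite{M} are $O(r_n^2+T_n\Delta_n+\Delta_n^{1/2})$ and
$O(r_n^2+T_n\Delta_n+\Delta_n^{1/4})$. We do not prove them in that form,
because they are false: for a H\"older ball and a regular grid the distance is
at least a constant times $\min(r_n,1)$ (Proposition \ref{prop:lower}).
Theorem \ref{teo} gives equivalence whenever those bounds tend to zero, and it
does not require $T_n\Delta_n\to0$.

Section \ref{sec:results} sets up notation and states the versions for drifts
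that need not be H\"older. The whole proof of Theorem \ref{teo} consists of the
identity \eqref{eq:reduction} and Sections \ref{sec:jumps}--\ref{sec:main}.
Section \ref{sec:general} proves the other versions. The Appendix contains the
counterexamples that account for our departures from the statements of \cite{M}.

\section{Assumptions and main results}\label{sec:results}

\subsection{Increments of the process}
Let $I_i=(t_{i-1},t_i]$ be the $i$-th cell and $h_i$ its length, and set
$$m_i=\int_{I_i}f,\qquad s_i^2=\int_{I_i}\sigma_n^2,\qquad
\lambda_i=\int_{I_i}\lambda .$$
The observed increments are
$$D_i:=X_{t_i}-X_{t_{i-1}}=Z_i+J_i,$$
where $Z_i\sim\No(m_i,s_i^2)$ and $J_i$ is the sum of the jumps in $I_i$, whose
number is Poisson with mean $\lambda_i$. All the variables $Z_i$ and $J_i$ are
independent.

We write $\|\cdot\|$ for the norm of $L_2([0,T_n])$ and $\Phi$ for the standard
normal distribution function. Constants $C$ may change from line to line but do
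not depend on $n,f,\lambda,G$. We take $n$ so large that $\Delta_n\le1$ and
$\varepsilon_n\le1$. Note that $\inf_nT_n>0$.

\subsection{The Le Cam distance}
For experiments $\mathscr E=(P_f)_{f\in\F}$ and $\mathscr E'=(P'_f)_{f\in\F}$,
the deficiency is
$$\delta(\mathscr E,\mathscr E')=\inf_K\sup_{f\in\F}\|KP_f-P'_f\|_{TV},$$
where $K$ runs over Markov kernels and $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$. It
satisfies the triangle inequality, and $\Delta$ is the larger of the two
deficiencies; see \cite{LeCam,Msurvey}. As in \cite{M}, the experiments are
indexed by $f$ alone, and the bounds are uniform in $(\lambda,G)$.

Subtracting from $X$ its initial value and its jumps gives $y$. Adding
independent copies of them to $y$ gives back the law of $X$. Hence
$\Delta(\mo_n,\Wh_n)=0$. Sampling shows that $\delta(\mo_n,\Qi_n)=0$. Therefore
\begin{equation}\label{eq:reduction}
 \Delta(\mo_n,\Qi_n)=\Delta(\Qi_n,\Wh_n)=\delta(\Qi_n,\Wh_n),
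\end{equation}
and our only task is to simulate $y$ from the $D_i$.

For $g\in L_2([0,T_n])$ let $\Gamma_g$ be the law of the process
$\int_0^t\sigma_n(s)\,(g(s)ds+dW_s)$, so that $y$ has law $\Gamma_{f/\sigma_n}$.
We use a classical consequence of the Cameron--Martin formula (see, e.g.,
\cite[Section 2.1]{R08}).

\begin{fact}\label{fact:shift}
$\|\Gamma_g-\Gamma_{g'}\|_{TV}=2\Phi\big(\tfrac12\|g-g'\|\big)-1\le\|g-g'\|$.
\end{fact}

\subsection{The parameter space}
Let $\bar f_n$ be the step function equal to $f(t_i)$ on $I_i$, and put
$$a_n=\sup_{f\in\F}\big\|(f-\bar f_n)/\sigma_n\big\|.$$
We keep the labels of \cite{M} for the following conditions.
\begin{itemize}
 \item[(F1)] The functions in $\F$ are continuous and satisfy $|f|\le B$.
 \item[(F2)] $a_n\to0$.
 \item[(L1)] $\int_0^{T_n}\lambda\le L_1$ for all $n$ and $\lambda\in\Lambda$.
 \item[(L2)] $\|\lambda\|\le L_2$ for all $n$ and $\lambda\in\Lambda$.
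 \item[(G1)] $G(\Z)=1$ for all $G\in\Gi$.
 \item[(G2)] Each $G\in\Gi$ has a density that is at most $N_2$ on
 $[-1/N_1,1/N_1]$.
\end{itemize}

\subsection{General statements and examples}
In the next two theorems $\sigma$ is positive and absolutely continuous, with
\begin{equation}\label{eq:lnsigma}
 |(\ln\sigma)'|\le C_1 .
\end{equation}
They are the corrected forms of Theorems 1.8 and 1.9 of \cite{M}; the changes
are explained in Remark \ref{rmk:changes}.

\begin{theorem}\label{teo1}
Under (F1), (F2), (L2) and (G1),
$$\Delta(\mo_n,\Qi_n)=\Delta(\Qi_n,\Wh_n)
=O\big(a_n+T_n\Delta_n+\Delta_n^{1/2}\big).$$
\end{theorem}

\begin{theorem}\label{teo2}
Under (F1), (F2), (L1), (L2) and (G2), if
$0<m_\sigma\le\sigma\le M_\sigma<\infty$, then
$$\Delta(\mo_n,\Qi_n)=\Delta(\Qi_n,\Wh_n)
=O\big(a_n+T_n\Delta_n+\Delta_n^{1/4}+\Delta_n^{1/2}\varepsilon_n^{-1}\big).$$
\end{theorem}

\begin{ex}
For unit jumps, Lipschitz drifts and $T_n\to\infty$, Theorem \ref{teo} gives the
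rate $\sqrt{T_n}\,\Delta_n$. By Proposition \ref{prop:lower}, this is the exact
order for a regular grid and a full Lipschitz ball, as long as it stays bounded.
\end{ex}

\begin{ex}\label{ex:merton}
Take Gaussian jumps with variance bounded away from zero (the Merton model), and
let $T_n=1$, $t_i=i/n$, $\varepsilon_n=n^{-1/2}$. Theorem \ref{teo} gives the
rate $n^{1/2-\alpha}+n^{-1/4}$. Thus equivalence holds for $\alpha>1/2$, as in
regression without jumps.
\end{ex}

\subsection{Discussion}

\begin{remark}\label{rmk:changes}
We make two corrections to the statements of \cite{M}.

First, $r_n$ and $a_n$ replace their squares. The square root is lost in
\cite[Section 2.3]{M}, where the distance between two Gaussian shifts is bounded
by a squared norm.

Second, Theorem \ref{teo2} has the additional term
$\Delta_n^{1/2}\varepsilon_n^{-1}$, which is absorbed by $\Delta_n^{1/4}$ when
$T_n\to\infty$. The kernel of \cite[Lemma 2.4]{M} replaces a large increment by
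centred noise, and its error bound contains a multiple of
$\sum_i\lambda_ie^{-\lambda_i}|m_i|/s_i$. This sum can be of order
$\Delta_n^{1/2}\varepsilon_n^{-1}$, but is counted there as $O(\Delta_n^{1/2})$.
In Example \ref{ex:merton} it does not tend to zero. For general classes $\F$
the theorem is false without an additional term
(Proposition \ref{prop:general}). For H\"older classes, closing the gaps avoids
this loss.
\end{remark}

\begin{remark}
Lemma \ref{lem:jumps} is a quantitative form of Mancini's observation
\cite[Theorem 1]{Mancini} that a threshold identifies the cells without jumps.
Lemma \ref{lem:kernel} is the isometric construction of
\cite[Section 2.1]{R08}, and Theorem 2.6 of that paper already uses H\"older
continuity to move design points. The value of a few additional observations is
studied in \cite{LC74,GNZ}. What we add is the use of deletion followed by
dilation (Lemma \ref{lem:gaps}), which deals with the jumps and the
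discretization at once. In Section \ref{sec:general}, the weights come from
\cite{BL,M}, and the conditional resampling is in the spirit of Le Cam's
insufficiency \cite{LC74}.
\end{remark}

\section{Proofs}

\subsection{Locating the jumps}\label{sec:jumps}
Let $\tau=\Delta_n^{1/4}$ and
$$S=\{i:J_i=0\},\qquad \hat S=\{i:|D_i|\le\tau\}.$$
The set $\hat S$ is observable, while $S$ is independent of $(Z_i)_{i\le n}$.

\begin{lemma}\label{lem:jumps}
Assume (F1), (L1), (L2) and $\sigma\le M_\sigma$. Then
$$\p(\hat S\ne S)\le CT_n\Delta_n^2+L_2^2\Delta_n
+L_1\,\p(0<|Y_1|\le2\tau).$$
For large $n$, the last term is zero under (G1) and at most
$4L_1N_2\Delta_n^{1/4}$ under (G2).
\end{lemma}

\begin{proof}
We have $\hat S=S$ unless some $|Z_i|$ exceeds $\tau$, or some cell contains two
or more points of $N$, or some jump has modulus in $(0,2\tau]$. Since
$\E Z_i^{12}\le Ch_i^6$, the first event has probability at most
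$C\tau^{-12}\sum_ih_i^6\le CT_n\Delta_n^2$. The second has probability at most
$\sum_i\lambda_i^2\le\sum_ih_i\int_{I_i}\lambda^2\le L_2^2\Delta_n$. The
probability of the third is at most the expected number of such jumps.
\end{proof}

\subsection{Construction of the Markov kernel}\label{sec:kernel}

\begin{lemma}\label{lem:kernel}
Let $(u_i)_{i\in A}$ be a finite orthonormal family in $L_2([0,T_n])$. There is
a Markov kernel which, for every $\theta\in\R^A$, maps
$\bigotimes_{i\in A}\No(\theta_i,1)$ to $\Gamma_g$ with
$g=\sum_{i\in A}\theta_iu_i$.
\end{lemma}

\begin{proof}
Draw an independent Brownian motion $W'$, set $\zeta_i=\int_0^{T_n}u_i\,dW'$ and
define $R$ by
$$\int_0^t\sigma_n\,dW'=R_t+\sum_{i\in A}\zeta_i\int_0^t\sigma_nu_i .$$
The process $R$ and the standard normal vector $\zeta$ are jointly Gaussian and
uncorrelated, hence independent. On input $x$, return
$R_t+\sum_ix_i\int_0^t\sigma_nu_i$. Since $(R,x)$ has the law of
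$(R,\zeta+\theta)$, the output has law $\Gamma_g$.
\end{proof}

\begin{lemma}\label{lem:gaps}
Let $\F$ and $\sigma$ be as in Theorem \ref{teo}, and let
$A\subset\{1,\dots,n\}$ omit $k$ indices. There is an orthonormal family
$(u_i)_{i\in A}$, depending only on $A$ and the grid, such that
$g_A:=\sum_{i\in A}(m_i/s_i)u_i$ satisfies
$$\|g_A-f/\sigma_n\|\le C(k+1)\,r_n\qquad\text{for all }f\in\F,$$
with $C$ independent of $A$.
\end{lemma}

\begin{proof}
Let $d\le k\Delta_n$ be the total length of the omitted cells, and put
$\rho=1-d/T_n$. It suffices to obtain
\begin{equation}\label{eq:pointwise}
 |g_A(t)-f(t)/\sigma_n(t)|\le C\varepsilon_n^{-1}(d+\Delta_n)^\alpha,
 \qquad t\in(0,T_n].
\end{equation}
If $A$ is empty this is clear, because then $g_A=0$ and $d=T_n$.

Otherwise, slide the cells $I_i$, $i\in A$, to the left until they tile
$(0,\rho T_n]$, and dilate by $1/\rho$. This yields intervals $I_i'$ of length
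$h_i/\rho$ that tile $(0,T_n]$. Take $u_i=\sqrt{\rho/h_i}\;\I_{I'_i}$. By the
mean value theorem, $m_i=h_if(b_i)$ and $s_i=\sqrt{h_i}\,\sigma_n(c_i)$ for some
$b_i,c_i\in[t_{i-1},t_i]$. Thus
$$g_A(t)=\frac{\sqrt\rho}{\varepsilon_n}\,\frac{f(b_i)}{\sigma(c_i)},
\qquad t\in I_i'.$$
Sliding moves a point to the left by at most $d$, and dilating moves it to the
right by at most $d$. So $b_i$ and $c_i$ lie within $d+\Delta_n$ of every
$t\in I_i'$. Now \eqref{eq:pointwise} follows, because $f$ and $1/\sigma$ are
bounded and $\alpha$-H\"older, and
$1-\sqrt\rho\le d/T_n\le(d/T_n)^\alpha\le Cd^\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{teo}}\label{sec:main}
For each $A$, let $y^A$ be the output of the kernel of Lemma \ref{lem:kernel},
with the family of Lemma \ref{lem:gaps} and the input $(D_i/s_i)_{i\in A}$. Our
kernel returns $y^{\hat S}$. It uses no knowledge of $f$, $\lambda$ or $G$.

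The paths $y^{\hat S}$ and $y^S$ agree on $\{\hat S=S\}$. Given $S=A$, the
inputs $D_i/s_i=Z_i/s_i$, $i\in A$, are independent $\No(m_i/s_i,1)$ variables,
so $y^S$ has conditional law $\Gamma_{g_A}$. Convexity of the total variation
distance and Fact \ref{fact:shift} give
\begin{equation}\label{eq:main}
 \big\|\mathrm{Law}(y^{\hat S})-\Gamma_{f/\sigma_n}\big\|_{TV}
 \le\p(\hat S\ne S)+\E\|g_S-f/\sigma_n\| .
\end{equation}
The set $S$ omits at most $N_{T_n}$ indices, and $\E N_{T_n}\le L_1$. By Lemma
\ref{lem:gaps}, the last term is therefore at most $C(L_1+1)r_n$.

We may assume $r_n\le1$, since deficiencies are at most $1$. Then
$T_n\Delta_n^2\le r_n^2\le r_n$ and $\Delta_n\le Cr_n$. By Lemma
\ref{lem:jumps}, $\p(\hat S\neq S)$ is $O(r_n)$ in case (1) and
$O(r_n+\Delta_n^{1/4})$ in case (2). Together with \eqref{eq:reduction}, this
proves the theorem. \qed

\subsection{Proofs of Theorems \ref{teo1} and \ref{teo2}}\label{sec:general}
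Without a H\"older condition we leave the cells where they are.

\begin{lemma}\label{lem:fixed}
Assume (F1) and \eqref{eq:lnsigma}. For every $A\subset\{1,\dots,n\}$ there is a
kernel which, for all $f\in\F$, maps the law of $(Z_i)_{i\in A}$ to a law whose
total variation distance from $\Gamma_{f/\sigma_n}$ is at most
$$C(a_n+T_n\Delta_n)
+\Big(\sum_{i\notin A}\int_{I_i}f^2/\sigma_n^2\Big)^{1/2}.$$
Here $C$ depends only on $C_1$.
\end{lemma}

\begin{proof}
Let $v_i^2=\int_{I_i}\sigma_n^{-2}$. Use Lemma \ref{lem:kernel} with
$u_i=\I_{I_i}/(v_i\sigma_n)$ and the inputs $v_iZ_i/h_i$. These have means
$\theta_i=v_im_i/h_i$ and variances
$$\kappa_i=\frac{s_i^2v_i^2}{h_i^2}
=\frac1{h_i^2}\iint_{I_i^2}\cosh\Big(2\ln\frac{\sigma(s)}{\sigma(t)}\Big)ds\,dt
\in[1,1+Ch_i^2].$$
The Kullback--Leibler divergence of $\No(\theta_i,\kappa_i)$ from
$\No(\theta_i,1)$ is $\frac12(\kappa_i-1-\ln\kappa_i)\le Ch_i^4$. By Pinsker's
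inequality, replacing all the variances by $1$ costs at most
$C(\sum_ih_i^4)^{1/2}\le CT_n\Delta_n$ in total variation. The output then has
law $\Gamma_g$, with $g=\sum_{i\in A}\theta_iu_i$.

On $I_i$ we have $\bar f_n/\sigma_n=v_if(t_i)u_i$, and by the Cauchy--Schwarz
inequality
$$\big(\theta_i-v_if(t_i)\big)^2
=\frac{v_i^2}{h_i^2}\Big(\int_{I_i}(f-\bar f_n)\Big)^2
\le\kappa_i\int_{I_i}\frac{(f-\bar f_n)^2}{\sigma_n^2}.$$
Hence the $L_2$ norm of $g-f/\sigma_n$ over $\bigcup_{i\in A}I_i$ is at most
$Ca_n$. Elsewhere $g=0$, and Fact \ref{fact:shift} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo2}]
Repeat the argument leading to \eqref{eq:main} with the kernels of Lemma
\ref{lem:fixed}, applied to $(D_i)_{i\in A}$. The error is at most
$$\p(\hat S\ne S)+C(a_n+T_n\Delta_n)
+\frac{B}{m_\sigma\varepsilon_n}\,\E\sqrt{N_{T_n}\Delta_n}.$$
Now use Lemma \ref{lem:jumps}, the bound $\E\sqrt{N_{T_n}}\le\sqrt{L_1}$ and
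\eqref{eq:reduction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo1}]
By \eqref{eq:reduction} and Lemma \ref{lem:fixed} with $A=\{1,\dots,n\}$, it is
enough to simulate $(Z_i)$ from $(D_i)$ with error
$O(T_n\Delta_n+\Delta_n^{1/2})$. If $\sigma$ is bounded, subtract from each
$D_i$ its nearest integer, as in \cite{M}. This returns $(Z_i)$ exactly unless
some $|Z_i|\ge1/2$, which has probability at most
$16\sum_i\E Z_i^4=O(T_n\Delta_n)$.

The theorem also allows unbounded $\sigma$, for which rounding can fail. The
following kernel, which depends on $(\lambda,G)$, works for every $\sigma$. Let
$\p_0$ refer to the model with $f=0$. Independently for each $i$, draw $Z_i'$
from the $\p_0$-conditional law of $Z_i$ given $D_i$. Under $\p_0$ the pairs
$(Z_i',D_i)$ and $(Z_i,D_i)$ have the same law. Hence $Z_i'\sim\No(0,s_i^2)$,
$Z_i-Z_i'\in\Z$, and $\p_0(Z_i\ne Z_i')\le2\p_0(J_i\neq0)\le2\lambda_i$.

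Let $\ell_i(z)=\exp\big((m_iz-m_i^2/2)/s_i^2\big)$. Under the drift $f$, the
pair $(Z_i,Z_i')$ has density $\ell_i(Z_i)$ with respect to its $\p_0$-law. If
the density were $\ell_i(Z_i')$, then $Z_i'$ would have the desired law
$\No(m_i,s_i^2)$. The squared Hellinger distance between these two laws of the
pair is
$$H_i^2=\E_0\Big(\sqrt{\ell_i(Z_i)}-\sqrt{\ell_i(Z_i')}\Big)^2 .$$
Put $U=\max(|Z_i|,|Z_i'|)$ and $\xi=U/s_i$. On $\{Z_i\ne Z_i'\}$ we have
$U\ge1/2$, so $U/s_i^2\le2\xi^2$. For large $n$ we also have $|m_i|\le1/16$. The
mean value theorem and the Cauchy--Schwarz inequality then give
$$H_i^2\le4m_i^2\,\E_0\big[\xi^4e^{\xi^2/8}\,\I_{\{Z_i\ne Z_i'\}}\big]
\le Ch_i^2\sqrt{\lambda_i},$$
because $\xi$ is the larger of the moduli of two standard normal variables.
Moreover $\sum_i\lambda_i\le L_2\sqrt{T_n}$, whence
$$\sum_ih_i^2\sqrt{\lambda_i}\le\Delta_n^{3/2}\sum_i\sqrt{h_i\lambda_i}
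\le\sqrt{L_2}\,T_n^{3/4}\Delta_n^{3/2}.$$
The total variation distance between the product laws is at most
$(\sum_iH_i^2)^{1/2}$ (see \cite[Section 3]{Msurvey}). So the error is at most
\[
CT_n^{3/8}\Delta_n^{3/4}
=C\Delta_n^{1/16}(T_n\Delta_n)^{3/8}(\Delta_n^{1/2})^{5/8}
=o\big(T_n\Delta_n+\Delta_n^{1/2}\big).\qedhere
\]
\end{proof}

\appendix
\section{Lower bounds for the Le Cam $\Delta$-distance}

The upper bounds above do not depend on this appendix. The first proposition
uses the classical device of a signal that the grid cannot see; compare
\cite{BL} and \cite[Section 3.3]{R08}.

\begin{prop}\label{prop:lower}
In Theorem \ref{teo}, let $t_i=iT_n/n$ and let $\F$ be the full H\"older ball
with constants $B,M>0$. There is $c>0$ such that
$\Delta(\Qi_n,\Wh_n)\ge c\min(r_n,1)$ for all $\lambda$ and $G$.
\end{prop}

\begin{proof}
Let $b=\min(B,M/(2\pi))$. The function
$f_1(t)=b\Delta_n^\alpha\sin(2\pi t/\Delta_n)$ belongs to $\F$ and has integral
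zero over every cell. So $f_1$ and $0$ give the same law in $\Qi_n$. By the
triangle inequality and Fact \ref{fact:shift},
\[
\delta(\Qi_n,\Wh_n)\ge\tfrac12\|\Gamma_{f_1/\sigma_n}-\Gamma_0\|_{TV}
\ge\Phi\Big(\frac{b\,r_n}{2\sqrt2M_\sigma}\Big)-\frac12
\ge c\min(r_n,1).\qedhere
\]
\end{proof}

For $T_n=1$, $\alpha=1$ and $\varepsilon_n=n^{-7/8}$, the distance is thus at
least $cn^{-1/8}$, whereas both bounds stated in \cite[Theorem 0.1]{M} are
$O(n^{-1/4})$. Here $a_n=O(r_n)$, so the same example rules out $a_n^2$ in
Theorems \ref{teo1} and \ref{teo2}.

\begin{prop}\label{prop:general}
Let $T_n=1$, $t_i=i/n$, $\sigma\equiv1$, $\lambda=\I_{[0,1]}$ and $G=\No(0,1)$.
There are a sequence $\varepsilon_n\to0$ and a class $\F$ satisfying (F1) and
(F2) such that $\Delta(\Qi_n,\Wh_n)\not\to0$. In particular, the last term in
Theorem \ref{teo2} cannot be omitted.
\end{prop}

\begin{proof}
Let $q_1=2$ and $q_{k+1}=q_k^{24}$. For $q=q_k$ and $\omega\in\{-1,1\}^q$, let
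$f_{q,\omega}$ be the continuous function that equals $q^{-1/8}\omega_i$ on
$[(i-1)/q+q^{-3},i/q]$ for $i=1,\dots,q$, is affine between these intervals, and
is constant on the two remaining half-lines. The class $\F$ of all these
functions is bounded and equicontinuous, so
$e_n:=\sup_{f\in\F}\|f-\bar f_n\|\to0$.

For $n=q_k$, the functions with $q<n$, $q=n$ and $q>n$ contribute to $e_n$ at
most $2q_{k-1}^3/n$, $2/n$ and $2q_{k+1}^{-1/8}$ respectively. Hence
$e_n\le2n^{-7/8}$. Take $\varepsilon_n=n^{-3/4}$ for these $n$, and
$\varepsilon_n=\sqrt{e_n}+1/n$ for all others. Then
$a_n=e_n/\varepsilon_n\to0$.

Now let $n=q_k$, draw $\omega$ uniformly, and consider the problem of recovering
$\omega$ when the drift is $f=f_{n,\omega}$. By Fact \ref{fact:shift}, replacing
$f$ by $\bar f_n$ changes the laws in both experiments by at most $a_n$. After
this replacement, $Z_i\sim\No(n^{-9/8}\omega_i,n^{-5/2})$.

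In $\Wh_n$, the signs of the increments recover $\omega$ with probability at
least $1-n\Phi(-n^{1/8})$, which tends to $1$. In $\Qi_n$, condition on $N$.
With probability $1-e^{-1}$ some cell $I_j$ contains a jump. Given $\omega_j$,
the increment $D_j$ is then Gaussian with mean $n^{-9/8}\omega_j$ and variance
at least $1$. The initial value and the other increments are independent of
$(\omega_j,D_j)$. So every guess of $\omega_j$ fails with conditional
probability at least $1/2-n^{-9/8}$. It follows that
$\delta(\Qi_n,\Wh_n)\ge\frac12(1-e^{-1})-o(1)$ along the sequence $(q_k)$.
\end{proof}

\end{document}
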